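# CONTEXTUAL SWAP REGRET VIA A SINGLE PRODUCT MARTINGALE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A forecaster has small contextual swap regret if its squared loss cannot be reduced much by fitting a separate regression on the rounds of each forecast value. For bounded affine regressions in dimension $d$, Anonymous (2026) proves that $\widetilde O(T^{1/3}d^{2/3})$ regret over $T$ rounds is achievable with high probability. We give a short, elementary proof of this theorem. Each forecast value runs ridge regression on the rounds where it was issued, and the forecaster randomizes between two adjacent values so that the correction proposed by ridge has mean zero. The comparison with the affine class is then deterministic. The only probabilistic step is Markov's inequality for one product of mean one. The proof needs no pseudo regret, stationary distribution, weights over swap maps, covering argument, or union bound, and its constants are explicit.

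## 1 INTRODUCTION

Suppose an auditor sorts the rounds of a forecasting run into buckets according to the value issued, and fits the best affine function of the context in each bucket. The total squared loss saved is the contextual swap regret (Garg et al., 2024). Luo et al. (2025) bounded it by $\widetilde O(T^{3/5})$ with high probability at fixed dimension. The main theorem of Anonymous (2026, Theorem 4) improves this to

$$C_R\,T^{1/3}\Big(d\log(C_RT)+\log\frac T\delta\Big)^{2/3} \tag{1}$$

with probability at least $1-\delta$, where $C_R$ depends only on the comparator radius $R$.

The difficulty is that the buckets are random and the auditor fits after seeing them. Existing proofs of such rates therefore bring every comparator into the probabilistic argument. They do so through a union bound over a net (Anonymous, 2026) or through a potential summed over all swap maps (Okoroafor, 2026). Does the probabilistic argument need to involve the comparators at all?

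It does not. The regret bound of online ridge regression holds for every data sequence, so it holds for whichever rounds land in a bucket. Up to $O(d\log T)$ per bucket, we may therefore replace the auditor's fit by the online ridge prediction. That prediction is known before the forecast is drawn. The forecaster now faces one known competitor, and it can hedge against that competitor directly.

This paper makes two contributions.

- **A short proof of the full theorem.** We derive (1) from the classical ridge bound and one scalar inequality. Appendices A.1–A.3 contain the entire argument, including a proof of the ridge bound.
- **Sharper consequences.** The learner uses $O(Nd+d^2)$ arithmetic operations per round on a grid of resolution $N$, and its bound is logarithmic in $R$. A second tuning gives $O(R^{4/5}T^{3/5}+\log(1/\delta))$ in every dimension, for $R\ge1$. Anonymous (2026) obtains this horizon exponent in expectation by a separate argument.

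## 2 BACKGROUND AND MOTIVATION

**Calibration and forecast hedging.** Randomizing between two adjacent forecasts is due to Foster (1999), and Foster & Hart (2021) develop the principle as forecast hedging. Our decomposition follows the self-calibeating argument of Foster & Hart (2023, Sections 3 and 5). They compare each bucket's final average with its running average, and they hedge against the running average to bound expected calibration error. We replace averages by regressions and prove a tail bound. Competitors that react to the forecast also appear as second-guessing experts in defensive forecasting (Chernov et al., 2010). For multicalibration, Hu et al. (2025) and Farina & Perdomo (2026) hedge against tests supplied by online learners.

**Bounds through pseudo regret.** Luo et al. (2025) and Anonymous (2026) use the reduction of Blum & Mansour (2007). It trains weighted online Newton step (ONS) learners and samples from a stationary distribution. This controls a probability-weighted *pseudo* regret, which must then be converted to realized regret. The conversion in Anonymous (2026) applies Freedman's inequality to each bucket and each point of a net, extends the result to the whole class, and absorbs the variance term by shrinking the comparator. Our regressions are trained on the realized buckets, so there is nothing to convert.

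**Bounds through second-order multicalibration.** The closest high-probability argument, and the simplest earlier one we know, is that of Okoroafor (2026, Section 3 and Theorem 4.5). It gives $\widetilde O(T^{1/3}(\log|\mathcal H|)^{2/3})$ regret for Lipschitz proper losses, binary outcomes, and a finite class $\mathcal H$, and it allows adaptive adversaries. The proof attaches a test to every swap map and runs multiplicative weights with a Bernstein correction. It then bounds the hedging error by the weighted second moment of the tests and analyzes an exponential potential. The affine ball would additionally require a net.

We use the same two-point sampling rule. Like that paper and Anonymous (2026), we let the curvature of the loss pay for sampling noise. Our Lemma 2 can be read as Okoroafor's second-order bound for a single test chosen online. The simplification is that this single test suffices. The weights, the averaging over tests, and the net all disappear, and a deterministic ridge bound takes their place.

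Table 1: **Ingredients of proofs of $\widetilde O(T^{1/3})$ swap regret.**

| Source | Comparators | Learner | High-probability step |
|---|---|---|---|
| Foster & Hart (2023) | Constants | Bucket averages, hedging | Bound is in expectation |
| Anonymous (2026) | Affine ball | Weighted ONS, stationary distribution | Freedman, net, union bound, shrinkage |
| Okoroafor (2026) | Finite class | Weights over swap maps, hedging | Potential over all swap maps |
| Theorem 3 | Affine ball | Bucket ridge, hedging | Markov for one product |

## 3 PROBLEM SETTING

**Online protocol.** Let $d\ge1$. In each round $t=1,\dots,T$, the learner sees a context $x_t\in\mathbb R^d$ with $\|x_t\|_2\le1$, draws a forecast $z_t$, and then sees $y_t\in[0,1]$. The pair $(x_t,y_t)$ may depend on earlier rounds, but it is fixed before $z_t$ is drawn. This includes the oblivious sequences for which (1) was stated. Logarithms are natural.

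**Comparators and prediction grid.** Write $\tilde x=(x,1)$, so that $\|\tilde x_t\|_2^2\le2$. For $R>0$, put $\tilde R=\max(R,1)$ and

$$\mathcal F=\{x\mapsto\langle\theta,\tilde x\rangle:\ \theta\in\mathbb R^{d+1},\ \|\theta\|_2\le\tilde R\}.$$

Comparator values are not clipped. Forecasts lie in $Z_N=\{0,1/N,\dots,1\}$. Bucket $p$ is the set of rounds with $z_t=p$, and $n_p$ is its size.

**Realized regret.** The quantity to be bounded is

$$\mathrm{SReg}_T(\mathcal F)=\sum_{p\in Z_N}\ \sup_{f\in\mathcal F}\ \sum_{t:z_t=p}\big[(p-y_t)^2-(f(x_t)-y_t)^2\big].$$

Each round contributes at most one, so $\mathrm{SReg}_T(\mathcal F)\le T$ always.

## 4 ALGORITHM AND UPPER BOUND

In each round, bucket $p$ offers its clipped ridge prediction $w_t(p)$, which amounts to a correction $u_t(p)=w_t(p)-p$. The learner chooses its forecast so that the correction has mean zero.

> **Algorithm 1** Hedging against bucket regressions
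>
> **Input.** Grid resolution $N\ge1$ and regularization $\lambda>0$.
>
> Set $A_p=\lambda I_{d+1}$ and $b_p=0$ for all $p\in Z_N$. For $t=1,\dots,T$:
>
> 1. Observe $x_t$. For each $p$, set $w_t(p)=\mathrm{clip}_{[0,1]}\langle A_p^{-1}b_p,\tilde x_t\rangle$ and $u_t(p)=w_t(p)-p$.
> 2. Find the first grid point $a_t<1$ with $u_t(a_t)\ge0\ge u_t(a_t+1/N)$.
> 3. Draw $z_t\in\{a_t,\,a_t+1/N\}$ so that $u_t(z_t)$ has mean zero, and predict $z_t$.
> 4. Observe $y_t$. Add $\tilde x_t\tilde x_t^\top$ to $A_{z_t}$ and add $y_t\tilde x_t$ to $b_{z_t}$.

Step 2 is possible because $u_t(0)\ge0\ge u_t(1)$. In step 3, the upper point receives probability $u_t(a_t)/(u_t(a_t)-u_t(a_t+1/N))$, with $0/0=0$. Only one bucket is updated per round. Storing $A_p^{-1}$ and $A_p^{-1}b_p$ therefore gives a cost of $O(Nd+d^2)$ per round.

Adding and subtracting the loss of $w_t(z_t)$ splits the regret exactly:

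$$\begin{aligned}\mathrm{SReg}_T(\mathcal F)={}&\sum_{p\in Z_N}\sup_{f\in\mathcal F}\sum_{t:z_t=p}\big[(w_t(p)-y_t)^2-(f(x_t)-y_t)^2\big]\\&+\sum_{t=1}^T\big[(z_t-y_t)^2-(w_t(z_t)-y_t)^2\big].\end{aligned} \tag{2}$$

The first line is ordinary regression regret. It obeys a classical bound (Azoury & Warmuth, 2001; Vovk, 2001), which we reprove along the lines of Zhdanov & Kalnishkan (2013).

**Lemma 1** (Ridge regret in a bucket)**.** *On every run of Algorithm 1, for every $p\in Z_N$ and $f\in\mathcal F$,*

$$\sum_{t:z_t=p}\big[(w_t(p)-y_t)^2-(f(x_t)-y_t)^2\big]\le\lambda\tilde R^2+(d+1)\log\Big(1+\frac{2n_p}{\lambda(d+1)}\Big).$$

The second line of (2) is a single sum with no supremum, so one tail bound controls it.

**Lemma 2** (Hedging)**.** *For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\sum_{t=1}^T\big[(z_t-y_t)^2-(w_t(z_t)-y_t)^2\big]\le\frac{2T}{N^2}+8\log\frac1\delta.$$

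Adding the two bounds and choosing $N$ gives the theorem.

**Theorem 3** (Main bound)**.** *Let $T\ge2$ and $L=1+(d+1)\log(1+\tilde R^2T)$. Run Algorithm 1 with $\lambda=\tilde R^{-2}$ and $N=\lceil(T/L)^{1/3}\rceil$. For every adversary of Section 3 and every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathrm{SReg}_T(\mathcal F)\le5\,T^{1/3}L^{2/3}+8\log\frac1\delta. \tag{3}$$

*On the same event, $\mathrm{SReg}_T(\mathcal F)$ is at most the bound (1) with $C_R=15\tilde R^2$.*

Stronger regularization removes the dependence on dimension.

**Corollary 4** (Dimension-independent bound)**.** *Run Algorithm 1 with $N=\lceil(T/\tilde R^2)^{1/5}\rceil$ and $\lambda=N^2$. For every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathrm{SReg}_T(\mathcal F)\le20\,\tilde R^{4/5}T^{3/5}+8\log\frac1\delta.$$

Neither tuning depends on $\delta$. Integrating the tails shows that both bounds hold in expectation, with $8$ in place of $8\log(1/\delta)$. For comparison, Anonymous (2026, equation C.7) proves that expected minimax regret is at least $c\min\{T,\,T^{1/3}d^{2/3},\,R^{4/5}T^{3/5}\}$ for $T\ge8$ and $R\ge1$, with an absolute $c>0$. Our two bounds and the trivial bound $T$ match this within a factor $O(\log^{2/3}(RT))$, now uniformly in the radius.

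## 5 CONCLUSION

The high-probability $\widetilde O(T^{1/3}d^{2/3})$ bound is the sum of a deterministic regression bound and a tail bound against one known competitor. The tail bound uses only that the values $w_t(p)$ lie in $[0,1]$ and are fixed before the draw. The argument therefore applies to any comparator class that has a $[0,1]$-valued online regression algorithm with regret at most $\rho$ on all sequences of length at most $T$. It then gives swap regret at most $(N+1)\rho+2T/N^2+8\log(1/\delta)$ with probability at least $1-\delta$.

## A PROOF OF MAIN THEOREM

### A.1 Proof of Lemma 1. Ridge regret

Consider a visit to bucket $p$ with data $(\tilde x,y)$. Let $A,b$ be the state of the bucket before the visit, and let $Q(\theta)$ be $\lambda\|\theta\|_2^2$ plus the squared loss of $\theta$ on the earlier visits. Write $A^+,Q^+$ for the same objects after the visit. With $\hat\theta=A^{-1}b$ and $\|v\|_A^2=v^\top Av$, completing the square gives $Q(\theta)=\min Q+\|\theta-\hat\theta\|_A^2$.

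Let $\ell\le1$ be the loss of the clipped prediction, and put $s=\tilde x^\top A^{-1}\tilde x$. Clipping cannot increase the loss. For every $\theta$, two applications of Cauchy–Schwarz therefore give

$$\ell\le(\langle\hat\theta,\tilde x\rangle-y)^2\le\Big(\sqrt s\,\|\theta-\hat\theta\|_A+|\langle\theta,\tilde x\rangle-y|\Big)^2\le(1+s)\big(Q^+(\theta)-\min Q\big).$$

Minimize over $\theta$. Since $s/(1+s)\le\log(1+s)$ and $\det A^+=(1+s)\det A$,

$$\ell\le\frac{\ell}{1+s}+\frac s{1+s}\le\min Q^+-\min Q+\log\frac{\det A^+}{\det A}.$$

The right side telescopes over the visits, starting from $\min Q=0$ and $A=\lambda I$. The total loss is thus at most $\min Q+\log\det(A/\lambda)$ for the final $Q$ and $A$. The first term is at most $\lambda\tilde R^2$ plus the loss of $f$ on the bucket. The matrix $A/\lambda$ has trace at most $d+1+2n_p/\lambda$, so the AM–GM inequality for its eigenvalues bounds the second term by $(d+1)\log\big(1+\frac{2n_p}{\lambda(d+1)}\big)$. □

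### A.2 Proof of Lemma 2. Hedging

Define

$$X_t=\tfrac14\,u_t(z_t)\,(y_t-a_t)\in[-\tfrac14,\tfrac14].$$

Given the earlier rounds and $(x_t,y_t)$, the factor $y_t-a_t$ is fixed and $u_t(z_t)$ has mean zero. Hence the positive product $\prod_{t\le T}(1+X_t)$ has mean one. By Markov's inequality, with probability at least $1-\delta$,

$$\sum_{t=1}^T\log(1+X_t)\le\log\frac1\delta. \tag{A.1}$$

Now fix a round, drop the index $t$, and write $u=u_t(z_t)$, so that $w_t(z_t)=z+u$. Then

$$\begin{aligned}(z-y)^2-(z+u-y)^2&=2u(y-a)-u^2+2u(a-z)\\&\le2u(y-a)-\tfrac12u^2+2/N^2\\&\le8(X-X^2)+2/N^2\\&\le8\log(1+X)+2/N^2.\end{aligned}$$

The first inequality uses $2u(a-z)\le u^2/2+2(a-z)^2$ and $|a-z|\le1/N$. The second uses $|y-a|\le1$. The third is the standard bound $x-x^2\le\log(1+x)$ for $x>-1/2$ (Cesa-Bianchi et al., 2007). It holds because $\log(1+x)-x+x^2$ vanishes at zero and its derivative $x(1+2x)/(1+x)$ has the sign of $x$. Summing over $t$ and applying (A.1) proves the lemma. □

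### A.3 Proof of Theorem 3

If $L>T$, then (3) follows from $\mathrm{SReg}_T\le T$. Otherwise $N+1\le3(T/L)^{1/3}$. Since $\lambda=\tilde R^{-2}$ and $d+1\ge2$, Lemma 1 bounds each bucket's term in (2) by $L$. On the event of Lemma 2,

$$\mathrm{SReg}_T\le(N+1)L+\frac{2T}{N^2}+8\log\frac1\delta\le5\,T^{1/3}L^{2/3}+8\log\frac1\delta.$$

This is (3). To put it in the form (1), let $H=d\log(15\tilde R^2T)+\log(T/\delta)$, so that $L\le3H$ and $\log(1/\delta)\le H$. Using $\mathrm{SReg}_T\le T$ and $\min\{T,8H\}\le T^{1/3}(8H)^{2/3}$, we get

$$\mathrm{SReg}_T\le5\,T^{1/3}(3H)^{2/3}+\min\{T,8H\}\le(5\cdot3^{2/3}+4)\,T^{1/3}H^{2/3}\le15\,T^{1/3}H^{2/3}.\qquad\square$$

### A.4 Proof of Corollary 4

If $\tilde R^2>T$, the claim follows from $\mathrm{SReg}_T\le T$. Otherwise $N\le2(T/\tilde R^2)^{1/5}$. By $\log(1+x)\le x$, Lemma 1 bounds the term of bucket $p$ in (2) by $\lambda\tilde R^2+2n_p/\lambda$. Since $\sum_pn_p=T$ and $\lambda=N^2$, on the event of Lemma 2,

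$$\mathrm{SReg}_T\le2N^3\tilde R^2+\frac{4T}{N^2}+8\log\frac1\delta\le(16+4)\,\tilde R^{4/5}T^{3/5}+8\log\frac1\delta.\qquad\square$$
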